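\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,framed,hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\hel}{d_{\mathrm{H}}}
\newcommand{\dkl}[2]{\operatorname{D}(#1\|#2)}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Testing Whether a Bayesian Network Has a Second Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

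\begin{abstract}
This work studies \emph{structure testing} for Bayesian networks when one valid structure is already known. We are given two directed acyclic graphs on $n$ binary variables, both of in-degree at most $d$, and samples from a distribution that factorizes along the first. The task is to decide whether the distribution also factorizes along the second, or is $\eps$-far from doing so. The graphs need not have a common topological order, and no faithfulness is assumed.

We show that the sample complexity is $\widetilde\Theta(2^{d/2}\sqrt n/\eps^2+1/\beta)$ for a wide range of parameters. Here $\beta$ is a lower bound on the joint probability of a node and its parents, imposed wherever the parents do not determine the node. For balanced networks of constant degree, comparing two bias-corrected likelihoods gives a linear-time tester with the optimal $O(\sqrt n/\eps^2)$ samples. With no bound on $\beta$, the problem requires $\widetilde\Omega(2^dn)$ samples for constant $\eps$, already at $d=2$. It is then essentially as hard as learning, although both graphs are known.
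\end{abstract}

\section{Introduction}

\subsection{Background}

A Bayesian network (or Bayes net) on $n$ binary variables with in-degree $d$ can be learned to total variation distance $\eps$ from $\widetilde\Theta(2^dn/\eps^2)$ samples. Canonne, Diakonikolas, Kane, and Stewart~\cite{CDKS17} asked which of its properties can be tested with fewer. For identity and closeness they found that the answer depends on whether the graph is known. If it is, and the network is balanced, the sample complexity is $\Theta(2^{d/2}\sqrt n/\eps^2)$. If it is not, $\Omega(n/\eps^2)$ samples are needed even for trees.

The same paper defines a third problem, \emph{structure testing}: decide whether an unknown Bayes net can be represented on a given directed acyclic graph (DAG) $S$, or is far from every distribution that can. It gives a structure tester under two promises. The distribution must be non-degenerate in the completeness case, so that every edge of $S$ carries a strong dependence. Also, the true graph must have no more edges than $S$. The structure tester is used there as a subroutine for unknown graphs, and the known-graph version of the problem is not considered.

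\subsection{This Work: Testing One Structure Given Another}

Suppose that a DAG $G$ is known to describe the data, and a second DAG $S$ is proposed. The proposal might delete edges of $G$ that appear to be superfluous. It might also reverse edges, or generate the variables in a completely different order.

\begin{question}\label{q}
Given samples from an unknown Bayes net on a known DAG $G$, how many are needed to test whether it is also a Bayes net on $S$? Does knowing $G$ give a quadratic saving over learning, as it does for identity and closeness?
\end{question}

There are two difficulties. First, the null hypothesis is composite. It may have order $n$ free parameters, and with $o(n)$ samples we cannot find a member of it that is close to the truth. Second, one cannot afford to test the conditional independences of $S$ one at a time. A distribution can be $\eps$-far from $S$ while violating the constraint at each node by only $O(\eps/\sqrt n)$, and detecting one such violation takes $\Omega(n/\eps^2)$ samples.

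We show that the saving is available for every pair of graphs, provided that the relevant local probabilities are not too small. We also determine, up to logarithmic factors, how the saving disappears as these probabilities decrease.

\subsection{Related Work}

\paragraph{Computer Science}
The testing of Bayes nets began with~\cite{CDKS17} and with Daskalakis and Pan~\cite{DP17}. The closest later work is that of Bhattacharyya, Canonne, and Yang~\cite{BCY22}, who treat the empty graph $S$ with $G$ unknown and obtain $\widetilde\Theta(2^{d/2}n/\eps^2)$. With no promise on the distribution, testing for a sparse structure takes $\widetilde\Theta(2^{n/2}/\eps^2)$ samples~\cite{ABCY23}. A single conditional independence of two bits given $d$ others takes $\Theta(2^{6d/7})$ samples for constant $\eps$~\cite{CDKS18}. Comparisons of entropies have been used for identity and closeness testing with unknown graphs~\cite{CDKS17,CY24,CPSY26}.

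To our knowledge, the best previous upper bound for Question~\ref{q} with general $G$ and $S$ is $\widetilde O(2^dn/\eps^2)$, by learning~\cite{CDKS17,BGMV20,BGKV21}. We know of no previous lower bound close to it when $G$ is known.

\paragraph{Statistics}
Likelihood-ratio tests between nested and non-nested models go back to Wilks~\cite{Wil38} and Vuong~\cite{Vuo89}, whose analyses fix the dimension. Finite-sample bounds for penalized likelihood scores of Bayes nets, such as~\cite{FY96}, concern sample sizes at which the distribution can be learned. Our tester is a score comparison of this kind, analyzed with far fewer samples than parameters. The intersection of two DAG models is known to be complicated when their orders conflict. Evans~\cite{Eva18} studies its local geometry, and Li~\cite{Li24} shows that it is undecidable which conditional independences it implies.

\subsection{Basic Notation and Definitions}

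Let $S$ be a DAG on $[n]$. We write $\M(S)$ for the set of distributions over $\{0,1\}^n$ that are Bayes nets on $S$. Following~\cite{CDKS17}, a \emph{parental configuration} is a pair $k=(i,a)$, where $a$ is an assignment to the parents of $i$, and $\Pi_k$ is the event that the parents take the value $a$. If the in-degree is at most $d$, there are at most $s=2^dn$ configurations.

For any distribution $P$, in $\M(S)$ or not, put
\[
\pi_k=P(\Pi_k),\qquad p_{k,b}=P(\Pi_k\cap\{x_i=b\})\quad(b=0,1),\qquad q_k=p_{k,1}/\pi_k ,
\]
with $q_k=0$ if $\pi_k=0$. The \emph{projection} $P_S$ is the Bayes net on $S$ with conditional probability table $(q_k)$. Its support contains that of $P$, and $P_S=P$ exactly when $P\in\M(S)$.

\section{Our Results and Techniques}

\subsection{Main Results}

Our bounds are stated in terms of the following condition.

\begin{definition}\label{def:reg}
A configuration $k$ of $S$ is \emph{active} under $P$ if $p_{k,0}$ and $p_{k,1}$ are both positive. We call $P$ \emph{$\beta$-regular for $S$} if $p_{k,0},p_{k,1}\ge\beta$ for every active $k$.
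\end{definition}

A Bayes net on $S$ that is $(c,C)$-balanced in the sense of~\cite{CDKS17}, meaning $q_k\in[c,1-c]$ and $\pi_k\ge C$ for all $k$, is $cC$-regular for $S$. Regularity also allows deterministic nodes. It says nothing about the strength of any edge.

\begin{theorem}[Structure Testing of Regular Bayes Nets]\label{thm:ub}
Let $G$ and $S$ be known DAGs on $[n]$ of in-degree at most $d$, and let $P\in\M(G)$ be $\beta$-regular for both. There is an algorithm that takes
\[
m=O\left(\frac{2^{d/2}\sqrt n}{\eps^2}+\frac{\log(2^{d+1}n/\eps)}{\beta}\right)
\]
samples from $P$, performs $O(mn(d+1))$ arithmetic operations, and distinguishes with probability at least $2/3$ between $P\in\M(S)$ and $\dtv(P,\M(S))>\eps$. The same holds with Hellinger distance in place of $\dtv$.
\end{theorem}

If the table of $P$ on $G$ has entries in $[c,1-c]$, then every assignment to $j$ coordinates has probability at least $c^j$, as one sees by revealing the nodes in topological order. So $P$ is $c^{d+1}$-regular for \emph{every} DAG of in-degree at most $d$. Together with the lower bound of Section~\ref{sec:easy}, this gives the following.

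\begin{corollary}[Balanced Bayes Nets]\label{cor:bal}
Fix $d\ge1$ and $c\in(0,1/4]$. For Bayes nets on a known DAG with table entries in $[c,1-c]$, the worst-case sample complexity of structure testing, over pairs of DAGs of in-degree at most $d$, is $\Theta(\sqrt n/\eps^2)$.
\end{corollary}

It is not necessary to know which graph is the valid one.

\begin{corollary}[Screening a List of Structures]\label{cor:list}
Suppose that $P$ is $\beta$-regular for each of $J\ge2$ given DAGs of in-degree at most $d$, and is a Bayes net on at least one of them. With $O(m\log J)$ samples, $m$ as above, one can with probability $2/3$ keep every listed $S$ with $P\in\M(S)$ and discard every listed $S$ with $\dtv(P,\M(S))>\eps$.
\end{corollary}

One might expect the term $1/\beta$ to be an artifact, since rare configurations have little effect on the distribution. Our second main result shows that it is needed.

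\begin{theorem}[Sample Lower Bound for Structure Testing]\label{thm:lb}
There are absolute constants $a,A>0$ such that the following holds for $2\le d\le n^{a}$, $0<\eps\le a$, and $0\le\beta\le2^{-d-2}$. For some DAGs $G,S$ on $[n]$ of in-degree at most $d$, the total variation problem of Theorem~\ref{thm:ub} requires
\[
\Omega\left(\frac{2^{d/2}\sqrt n}{\eps^2}+\frac{1}{\log^A(2^dn)}\cdot\min\left\{\frac1\beta,\ \frac{2^dn}{\eps}\right\}\right)
\]
samples.
\end{theorem}

In this range, the two theorems match up to logarithmic factors whenever $\beta\ge\eps/(2^dn)$. Taking $\beta=0$, which is no restriction, shows that for constant $\eps$ structure testing is essentially as hard as learning. In the $\Omega(n/\eps^2)$ bound of~\cite{CDKS17}, the tester does not know where the edges are. Here it knows every edge of both graphs.

Three limitations should be noted. For unrestricted networks we leave a gap between $1/\eps$ and $1/\eps^2$ in total variation distance; the gap closes in Hellinger distance (Remark~\ref{rem:hel}). The $1/\beta$ lower bound is not proved for $d=1$. Finally, its instances have deterministic nodes, so they are regular but not balanced.

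\subsection{Techniques}

\paragraph{Upper Bound}
We score a DAG by estimating the sum of its conditional entropies with the harmonic-number estimator (see Grassberger~\cite{Gra88} and Zhang~\cite{Zha12}). A single score can fluctuate far more than the signal $\eps^2$. For a valid DAG, however, almost all of the fluctuation comes from the true log-likelihood of the sample, which cancels when two scores are subtracted.

Soundness is the harder part. If $P\notin\M(S)$, the estimation errors at different nodes may be strongly correlated. We prove that their excess correlation is bounded in terms of the signal $\dkl{P}{P_S}$ itself (Lemma~\ref{lem:cov}). The proof combines a self-normalized martingale inequality~\cite{BT08} with the method of mixtures~\cite{dlPKL04}. A second obstacle is that this divergence may come mostly from events too rare to appear in the sample. We handle it with an extremal argument over distributions near $P$ (Lemma~\ref{lem:peel}), which needs only first moments and loses no logarithmic factor.

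\paragraph{Lower Bound}
Along $G$, a point $X$ is drawn uniformly from a hidden box and encoded injectively as $Y$. Along $S$, the code $Y$ is drawn uniformly and decoded. The second description is valid exactly when the box is as large as the range of $Y$. We hide the volume of the box by matching moments, as in lower bounds for support size and entropy~\cite{RRSS09,VV11,WY16}. The new constraint is that the volume must be \emph{exactly} right in the completeness case. The tester also sees every intermediate value of the encoder and the decoder. We mask these values using the secret-sharing techniques of secure computation~\cite{GMW87,ISW03}.

\subsection{Organization}
Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:reg} analyzes the tester and proves the first term of Theorem~\ref{thm:lb}. Section~\ref{sec:hard} proves the second term. Three auxiliary proofs are in the appendices.

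\section{Preliminaries}\label{sec:prelim}

\paragraph{Relations between Distances}
We use $\log$ for the binary logarithm, and define
\[
\dtv(P,Q)=\tfrac12\|P-Q\|_1,\qquad \hel(P,Q)^2=1-\sum_x\sqrt{P(x)Q(x)},\qquad \dkl PQ=\E_P\ln\frac PQ .
\]
The first two are metrics, and $\dtv^2\le1-(1-\hel^2)^2\le2\hel^2$. For every function $f$ we have the variational inequality
\begin{equation}\label{eq:dv}
\E_Pf\le\dkl PQ+\ln\E_Qe^f .
\end{equation}

\paragraph{Orthogonal Expansions}
Let $X^{(1)},\dots,X^{(m)}$ be i.i.d., and let $K$ be a symmetric function of $r$ of them. Let $\widetilde K$ be obtained from $K$ by subtracting the mean in each argument in turn. Let $U(K)$ be the average of $\widetilde K$ over all $r$-subsets of the sample. Centering is an orthogonal projection, and distinct subsets give orthogonal terms. Hence
\begin{equation}\label{eq:ustat}
\E\,U(K)^2=\tbinom mr^{-1}\E\widetilde K^2\le(r/m)^r\,\E K^2 .
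\end{equation}

We also use the following form of the Efron--Stein decomposition~\cite{ES81}. Here $\Delta\Phi(N)=\Phi(N+1)-\Phi(N)$, and $e_r$ is the $r$-th elementary symmetric polynomial.

\begin{fact}\label{fact:es}
Let $B_1,\dots,B_m$ be independent bits of mean $p$, and let $\xi_l=B_l-p$. For every function $\Phi$, we have $\Phi(\sum_lB_l)=\sum_{r=0}^mc_re_r(\xi)$ with $c_r=\E\,\Delta^r\Phi(\Bin(m-r,p))$. Moreover, for $R\le m$,
\[
\E\Big(\sum_{r\ge R}c_re_r(\xi)\Big)^2\le\binom mRp^R\;\E\big(\Delta^R\Phi(\Bin(m-R,p))\big)^2 .
\]
\end{fact}

Both statements follow by differentiating the multilinear expansion in a set $I$ of coordinates. The mean of the derivative is $c_{|I|}$. Its mean square, multiplied by $(p(1-p))^{|I|}$, is the total squared norm of the terms whose index set contains $I$.

\section{Testing Structure of Regular Bayes Nets}\label{sec:reg}

\subsection{Structure Testing Algorithm}

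Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. Put $g(N)=NH_{N-1}$ for $N\ge1$, and $g(0)=0$. For a configuration $k=(i,a)$ of $S$, let $N_{k,b}$ be the number of samples in $\Pi_k\cap\{x_i=b\}$. The \emph{score} of $S$ is
\begin{equation}\label{eq:score}
\Sc_S=\frac1m\sum_k\big[g(N_{k,0}+N_{k,1})-g(N_{k,0})-g(N_{k,1})\big].
\end{equation}
Inactive configurations contribute zero almost surely. In the rest of this subsection, $k$ ranges over the active configurations only. The tester is given in Figure~\ref{fig:alg}.

\begin{figure}[h]
\begin{framed}
\begin{description}
\item[Input] DAGs $G,S$ of in-degree at most $d$, parameters $\eps,\beta\in(0,1)$, and samples from $P$.
\item[-] Set $s\gets2^dn$, $\tau\gets\eps^2/800$, and $m\gets\lceil A_0(\sqrt s/\tau+\log(2s/\tau)/\beta)\rceil$, where $A_0$ is a large absolute constant.
\item[-] Draw $m$ samples, and compute $\Sc_G$ and $\Sc_S$ from these same samples.
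\item[If] $\Sc_S-\Sc_G>2\tau$, return \textsf{reject}.
\item[Otherwise] return \textsf{accept}.
\end{description}
\end{framed}
\caption{Testing whether a Bayes net on $G$ is also a Bayes net on $S$.}\label{fig:alg}
\end{figure}

\paragraph{Correlations between Nodes}
For $k=(i,a)$ define the standardized residual
\[
\psi_k(x)=\one_{\Pi_k}(x)\,\frac{x_i-q_k}{\sigma_k},\qquad\sigma_k^2=\pi_kq_k(1-q_k)=\frac{p_{k,0}\,p_{k,1}}{\pi_k}.
\]
Let $\Gamma=\E_P[\psi\psi^{\top}]$. This matrix has unit diagonal, and it is the identity if $P\in\M(S)$. The next lemma controls it for arbitrary $P$.

\begin{lemma}\label{lem:cov}
If $P$ is $\beta$-regular for $S$, then $\|\Gamma\|_F\le2\sqrt s+4\dkl P{P_S}/\beta$.
\end{lemma}

\begin{proof}
Write $Q=P_S$ and $D=\dkl PQ$. Let $\Lambda(x)$ be the diagonal matrix with entries
\[
\Lambda_k(x)=\psi_k(x)^2+\frac{\one_{\Pi_k}(x)}{\pi_k}=\frac{\one_{\Pi_k}(x)}{p_{k,x_i}} .
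\]
Then $0\preceq\Lambda(x)\preceq I/\beta$ and $\E_P\Lambda=2I$.

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. It gives $\E\exp(Y-\frac12Y^2-\frac12\E Y^2)\le1$ whenever $\E Y=0$. Reveal a sample of $Q$ in a topological order of $S$. If node $i$ is reached in the active configuration $k$, then $\psi_k$ has conditional mean $0$ and conditional second moment $1/\pi_k$. Applying the inequality at each node, we obtain for every vector $v$
\begin{equation}\label{eq:mart}
\E_Q\exp\big(v^{\top}\psi-\tfrac12v^{\top}\Lambda v\big)\le1 .
\end{equation}

Let $B$ be a matrix with $r$ orthonormal columns. Take $v=\sqrt\beta\,Bz$, where $z$ is a standard Gaussian vector in $\mathbb R^r$. For fixed $x$, put $y=\sqrt\beta\,B^{\top}\psi$ and $C=\beta B^{\top}\Lambda B$, so that $0\preceq C\preceq I$. Then
\[
\E_z\,e^{y^{\top}z-z^{\top}Cz/2}=\det(I+C)^{-1/2}\,e^{y^{\top}(I+C)^{-1}y/2}\ge\exp\big(\tfrac14\|y\|^2-\tfrac12\tr C\big).
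\]
By~\eqref{eq:mart}, the right-hand side has $Q$-mean at most $1$. Now~\eqref{eq:dv} gives
\[
\tfrac\beta4\tr(B^{\top}\Gamma B)-\beta r\le D .
\]
Let $\lambda_j$ be the eigenvalues of $\Gamma$, and let the columns of $B$ be the eigenvectors with $\lambda_j>4$. We get $\sum_j(\lambda_j-4)_+\le4D/\beta$. Also $\sum_j\min(\lambda_j,4)^2\le4\tr\Gamma\le4s$. The triangle inequality in $\ell_2$ completes the proof.
\end{proof}

\paragraph{Expansion of the Score}
We first expand a single term of~\eqref{eq:score}. The computation is deferred to Appendix~\ref{app:cell}.

\begin{lemma}\label{lem:cell}
Let $E$ be an event of probability $p$, let $u=\one_E/p$, and let $N$ count the samples in $E$. If $L\ge2$ is an integer with $mp\ge32L$, then
\[
\frac{g(N)}m=(H_{m-1}+1+\ln p)\frac Nm-p+\sum_{r=2}^L\frac{(-1)^r}{r(r-1)}\,U(p\,u^{\otimes r})+\mathrm{err},\qquad\E|\mathrm{err}|=O(2^{-L/2}).
\]
\end{lemma}

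\begin{proposition}\label{prop:exp}
If $P$ is $\beta$-regular for $S$ and $m\beta\ge64$, then
\[
\E\Big|\Sc_S+\frac1m\sum_{l=1}^m\ln P_S(X^{(l)})\Big|\le\frac{4\sqrt s}m+\frac{8\dkl P{P_S}}{m\beta}+O\big(se^{-m\beta/100}\big).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:cell} with $L=\lfloor m\beta/32\rfloor$ to the three counts of each active configuration. The errors total $O(se^{-m\beta/100})$ in mean absolute value. The terms $(H_{m-1}+1)N/m-p$ cancel within each configuration. The terms $(N/m)\ln p$ add up to
\[
-\frac1m\sum_{k,b}N_{k,b}\ln\frac{p_{k,b}}{\pi_k}=-\frac1m\sum_l\ln P_S(X^{(l)}).
\]
What remains is $-\sum_{r=2}^L\frac{(-1)^r}{r(r-1)}U(K_r)$, where
\[
K_r=\sum_k\Big(\sum_bp_{k,b}\,u_{k,b}^{\otimes r}-\pi_k\,u_k^{\otimes r}\Big),\qquad u_k=\frac{\one_{\Pi_k}}{\pi_k},\qquad u_{k,b}=\frac{\one_{\Pi_k\cap\{x_i=b\}}}{p_{k,b}} .
\]

We have $u_{k,1}=u_k+\sigma_k\psi_k/p_{k,1}$ and $u_{k,0}=u_k-\sigma_k\psi_k/p_{k,0}$. Substitute this into $u_{k,b}^{\otimes r}$ and expand. The terms with no factor $\psi_k$ cancel against $\pi_ku_k^{\otimes r}$. The terms with exactly one such factor cancel between $b=0$ and $b=1$. Group the other terms by the first two positions $j<j'$ at which $\psi_k$ occurs. This gives
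\[
K_r(y_1,\dots,y_r)=\sum_{j<j'}\sum_k\psi_k(y_j)\psi_k(y_{j'})\,\gamma_k^{jj'},\qquad
\gamma_k^{jj'}=\sum_b\frac{\sigma_k^2}{p_{k,b}}\prod_{l<j',\,l\ne j}u_k(y_l)\prod_{l>j'}u_{k,b}(y_l).
\]
The two weights $\sigma_k^2/p_{k,b}$ sum to $1$, and $u_k,u_{k,b}$ have second moment at most $1/\beta$. Hence $\E(\gamma_k^{jj'})^2\le\beta^{2-r}$. Since $\gamma_k^{jj'}$ does not involve $y_j$ or $y_{j'}$, the inner sum over $k$ has second moment
\[
\sum_{k,k'}\Gamma_{kk'}^2\;\E\big[\gamma_k^{jj'}\gamma_{k'}^{jj'}\big]\le\|\Gamma\|_F^2\,\beta^{2-r}.
\]
So $(\E K_r^2)^{1/2}\le\binom r2\|\Gamma\|_F\,\beta^{1-r/2}$, and~\eqref{eq:ustat} yields
\[
\frac{\E|U(K_r)|}{r(r-1)}\le\frac{\beta\|\Gamma\|_F}2\Big(\frac r{m\beta}\Big)^{r/2}.
\]
For $r=2$ the bound is $\|\Gamma\|_F/m$. Up to $r=L$, the ratio of consecutive bounds is at most $\sqrt{e/32}<1/2$. Their sum is therefore at most $2\|\Gamma\|_F/m$, and Lemma~\ref{lem:cov} finishes the proof.
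\end{proof}

\paragraph{Handling Rare Events}
The next lemma bounds the probability of an event through its weighted probabilities under nearby distributions. For a function $w$, write $\bar w=\frac1m\sum_lw(X^{(l)})$.

\begin{lemma}\label{lem:peel}
Let $P$ be a distribution on a finite set $\Omega$, let $\A\subseteq\Omega^m$, and let $\alpha,\delta\in(0,1)$. Suppose that for every distribution $P'\le P/(1-\alpha)$ there is a function $w\ge0$ with
\[
\E_{P'^{\otimes m}}[\bar w\,\one_\A]<\delta\,\E_{P'}w .
\]
Then $P^{\otimes m}(\A)\le\delta+(1-\alpha)^m$.
\end{lemma}

\begin{proof}
Consider the compact set of measures $\nu$ with $0\le\nu\le P$ and total mass $|\nu|\ge1-\alpha$. Let $\nu$ maximize $F(\nu)=\nu^{\otimes m}(\A)-\delta|\nu|^m$ over this set.

Suppose that $|\nu|>1-\alpha$, and let $w$ be the function provided for $P'=\nu/|\nu|$. For small $t\ge0$, the measure $(1-tw)\nu$ lies in the set, and
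\[
\frac{d}{dt}F\big((1-tw)\nu\big)\Big|_{t=0}=m|\nu|^m\big(\delta\,\E_{P'}w-\E_{P'^{\otimes m}}[\bar w\,\one_\A]\big)>0 .
\]
This contradicts maximality. So $|\nu|=1-\alpha$, and $P^{\otimes m}(\A)-\delta=F(P)\le F(\nu)\le(1-\alpha)^m$.
\end{proof}

\paragraph{Proof of Correctness}
We compare each score with the quantity
\[
\Sc_*=-\frac1m\sum_l\ln P(X^{(l)}),
\]
which the algorithm does not observe. Let $\rho=4\sqrt s/m+O(se^{-m\beta/200})$ be the sum of the first and last terms in Proposition~\ref{prop:exp}, with $\beta/2$ in place of $\beta$. We choose $A_0$ so large that
\begin{equation}\label{eq:m}
m\beta\ge1600\qquad\text{and}\qquad\rho+115/m\le\tau/40 .
\end{equation}

\begin{lemma}[Completeness]\label{lem:comp}
If $P\in\M(S)$ is $\beta$-regular for $S$, then $|\Sc_S-\Sc_*|\le\tau$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
Here $P_S=P$, so $\E|\Sc_S-\Sc_*|\le\rho\le\tau/40$. Apply Markov's inequality.
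\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Let $P$ be any distribution that is $\beta$-regular for $S$, and let $h=\hel(P,\M(S))$. Then $\Sc_S-\Sc_*>h^2/100-\tau$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the support of $P$, and let $\A\subseteq\Omega^m$ be the event that the conclusion fails. We verify the hypothesis of Lemma~\ref{lem:peel} with $\alpha=5/m$ and $\delta=1/20$. This gives $P^{\otimes m}(\A)\le1/20+e^{-5}<1/10$.

Fix a distribution $P'\le P/(1-\alpha)$. All expectations below are under $P'$. Put $Q=P'_S$ and $D=\dkl{P'}Q$. Since $P$ is a mixture in which $P'$ has weight $1-\alpha$, we have $\hel(P,P')^2\le\dtv(P,P')\le\alpha\le\beta/2$. Thus $P'$ has the same active configurations as $P$, and it is $(\beta/2)$-regular. By Proposition~\ref{prop:exp} and~\eqref{eq:m}, the remainder $R=\Sc_S+\frac1m\sum_l\ln Q(X^{(l)})$ satisfies
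\[
\E|R|\le\rho+D/100 .
\]

On the support of $P'$, define
\[
f=\ln(P'/Q),\qquad v=2(1-e^{-f/2}),\qquad w=f-v+\E v+\tau ,
\]
and set $w=0$ elsewhere. We have $v\le f$, and so $0\le2\hel(P',Q)^2=\E v\le D$. It follows that $w\ge0$ and $\E w=D+\tau$. Moreover $\E v^2\le8\hel(P',Q)^2\le4D$, which gives
\[
\E|\bar v-\E v|\le2\sqrt{D/m}\le D/100+100/m .
\]
Since $Q\in\M(S)$, the triangle inequality gives $h^2\le2\hel(P',Q)^2+2\alpha\le D+2\alpha$.

Finally, $\ln P\ge\ln P'-2\alpha$, so $\Sc_S-\Sc_*\ge\bar f+R-2\alpha$. On $\A$ we therefore have
\[
\bar w\le h^2/100+2\alpha+|R|+|\bar v-\E v| .
\]
Taking expectations and using~\eqref{eq:m},
\[
\E[\bar w\,\one_\A]\le\frac{3D}{100}+\rho+\frac{115}m<\frac{D+\tau}{20}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub} and Corollary~\ref{cor:list}]
Suppose that $P\in\M(S)$. Apply Lemma~\ref{lem:comp} to $S$ and Lemma~\ref{lem:sound} to $G$. With probability at least $4/5$ we get $\Sc_S-\Sc_G\le2\tau$. This does not use $P\in\M(G)$.

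Suppose instead that $P\in\M(G)$ is $\eps$-far from $\M(S)$ in either distance. Then $h^2\ge\eps^2/2=400\tau$. Apply Lemma~\ref{lem:comp} to $G$ and Lemma~\ref{lem:sound} to $S$. With probability at least $4/5$ we get $\Sc_S-\Sc_G>2\tau$. The nonzero counts are collected in one pass over the samples, which gives the running time.

For the corollary, run the test for every ordered pair of listed graphs on the same $O(\log J)$ independent batches, and take the majority for each pair. Discard $S$ if it is rejected against some $G$. A Chernoff bound and a union bound over the pairs conclude the proof.
\end{proof}

\subsection{Sample Complexity Lower Bound}\label{sec:easy}

The first term of Theorem~\ref{thm:lb} follows by a reduction from uniformity testing. A bound of the same order for independence testing appears in~\cite{BCY22}.

\begin{proposition}\label{prop:easy}
Let $1\le d<n/2$, and let $\eps$ be at most a small absolute constant. Structure testing requires $\Omega(2^{d/2}\sqrt n/\eps^2)$ samples, even if $S$ is empty and $P$ is $2^{-d-2}$-regular for both graphs, with table entries in $[1/4,3/4]$.
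\end{proposition}

\begin{proof}
Take the DAG on $n-1$ nodes in which $d-1$ roots are the parents of all other nodes. Consider Bayes nets $P_0$ on it whose roots are fair coins and whose other table entries are $1/2\pm O(\eps/\sqrt n)$. It is shown in~\cite[Section 7.2]{CDKS17} that $\Omega(2^{d/2}\sqrt n/\eps^2)$ samples are needed to distinguish the uniform distribution $U_0$ from such nets with $\dtv(P_0,U_0)>12\eps$.

Draw a fair bit $Z$. Draw $X$ from $P_0$ if $Z=1$, and from $U_0$ otherwise. Let $P$ be the law of $(Z,X)$, and form $G$ by making $Z$ a parent of every other node. Then $P\in\M(G)$ has the stated regularity. If $P_0=U_0$, then $P$ is a product. If $P$ is within $\eps$ of a product, then for every event $E$,
\[
\tfrac14|P_0(E)-U_0(E)|=|\operatorname{Cov}(Z,\one_E(X))|\le3\eps ,
\]
and so $\dtv(P_0,U_0)\le12\eps$.
\end{proof}

\section{Ruling Out Sublinear Testing Without Regularity}\label{sec:hard}

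Let $t$ be a large integer, which will be about $\log(2^dn)$. We first build networks on $t^{O(1)}$ nodes for which $t$ samples give advantage $O(2^{-t})$. We then place many independent copies behind a pointer, as in~\cite{CDKS17}, and reduce the in-degree.

\subsection{Hiding the Volume of a Box}

We need a property of dithered rounding (see~\cite{GS93}). A proof is included in Appendix~\ref{app:hard}.

\begin{fact}\label{fact:dither}
Let $T$ be a sum of $t$ independent uniform variables on $[0,1]$. The moments of $\lfloor y+T\rfloor-y$ of order at most $t$ do not depend on $y\in\mathbb R$.
\end{fact}

\begin{lemma}\label{lem:box}
Let $K=t^8$ and $r=t^2(t+6)$. There are an integer $W$, which is a product of $O(t^3)$ integers in $[2,K]$, and two distributions $\mathcal B_0,\mathcal B_1$ over boxes $B=B_1\times\dots\times B_r\subseteq[2K]^r$, with the following properties.
\begin{enumerate}
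\item[(i)] Every box in the support of $\mathcal B_b$ has exactly $W/2^b$ points.
\item[(ii)] Draw $B\sim\mathcal B_b$, and then draw $t$ independent uniform points of $B$. The laws of these points for $b=0$ and $b=1$ are at total variation distance $O(2^{-t})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Side lengths.} For $i\in[t]$, let $\kappa_i=\lceil K/i^2\rceil$ and $y_i=K/\kappa_i$, so that $i^2-t^{-4}\le y_i\le i^2$. Let $c_i=\prod_{j\ne i}y_j/(y_j-y_i)$ be the Lagrange coefficients for extrapolating to $0$. They satisfy
\begin{equation}\label{eq:lag}
\sum_ic_i=1,\qquad\sum_ic_i\kappa_i^{-j}=0\quad(1\le j<t).
\end{equation}
They are also bounded:
\[
|c_i|\le(1-t^{-4})^{-t}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=(1-t^{-4})^{-t}\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le3 .
\]
Let $R=t(t+6)$, and let $T_1,\dots,T_{t-1}$ be independent copies of $T$. Define
\[
n_i=\lfloor3-bc_i+T_i\rfloor\quad(i<t),\qquad n_t=R-b-\sum_{i<t}n_i .
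\]
All $n_i$ lie in $[0,R]$. For each $i$, take $n_i$ sides of length $2\kappa_i$ and $R-n_i$ sides of length $\kappa_i$. Put these $r=tR$ lengths in uniformly random order. Let each $B_j$ be an independent uniformly random subset of $[2K]$ of the prescribed size. Since $\sum_in_i=R-b$, property (i) holds with $W=2^R\prod_i\kappa_i^R$.

\emph{Matching moments.} Put $z_j=1/|B_j|$. For $1\le l<t$, the power sum
\[
\sum_jz_j^l=\sum_i\kappa_i^{-l}\big(R-(1-2^{-l})n_i\big)
\]
is unchanged when each $n_i$ is replaced by $n_i+bc_i$, by~\eqref{eq:lag}. The variables $n_i+bc_i$ with $i<t$ are independent. By Fact~\ref{fact:dither}, their moments up to order $t$ do not depend on $b$. The last variable $n_t+bc_t$ equals $R$ minus their sum. A symmetric polynomial of degree less than $t$ is a polynomial of degree less than $t$ in the first $t-1$ power sums. So every such polynomial in $z$ has the same mean for $b=0$ and $b=1$.

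\emph{Indistinguishability.} Each coordinate partitions the $t$ points according to equality. Given these $r$ partitions, the points are uniform among all tuples with those partitions. It therefore suffices to consider an event defined by the partitions.

Given the unordered side lengths, the probability of such an event is a fixed symmetric polynomial in $z$. To bound its coefficients, reveal the points one at a time in coordinate $j$. If $l$ distinct values have appeared, each is repeated with probability $z_j$, and a new value appears with probability $1-lz_j$. Replacing coefficients by their absolute values and summing over these outcomes gives $1+2lz_j$. Hence the coefficients of the polynomial are dominated in absolute value by those of $\prod_j\prod_{l<t}(1+2lz_j)$, and thus by those of $\exp(t^2\sum_jz_j)$.

Now $t^2\sum_jz_j\le t^4r/K\le1$. So the terms of degree at least $t$ contribute at most $\sum_{l\ge t}1/l!=O(2^{-t})$. The remaining terms have the same mean for both values of $b$.
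\end{proof}

\subsection{Hiding a Computation}

The next lemma evaluates a secret circuit with every node visible. It uses additive secret sharing with masked cross products, as in~\cite{GMW87,ISW03}. The masks are stored in the conditional probability tables.

\begin{lemma}\label{lem:hide}
Fix a bound $t^{O(1)}$ on circuit size, and fix the numbers of input and output bits. There is a DAG on $t^{O(1)}$ nodes, of in-degree $O(\log t)$, with the following property. Its nodes are input roots, fair-coin roots, internal nodes, and output sinks. For every circuit $F$ within the size bound, one can randomly assign to each internal and output node a Boolean function of its parents so that:
\begin{enumerate}
\item[(i)] For every input $x$ and all values of the coins, the output is $F(x)$.
\item[(ii)] If any $t$ inputs are evaluated with one random assignment and independent coins, then the joint law of all node values is within total variation distance $2^{-t}$ of a law that depends only on the $t$ inputs and the $t$ outputs.
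\end{enumerate}
\end{lemma}

\begin{proof}
Take a universal circuit of $t^{O(1)}$ NAND gates that reads $x$ and a description of $F$. The coins form $t$ strings $a_1,\dots,a_t$ of $\lceil2\log t\rceil$ bits each. All arithmetic is modulo $2$. Each wire $v$ will have a node $\tilde v$ and functions $\mu_{v,1},\dots,\mu_{v,t}$ such that
\begin{equation}\label{eq:share}
v=\tilde v+\sum_j\mu_{v,j}(a_j).
\end{equation}
For an input wire, $\tilde v$ is the input node and all $\mu_{v,j}$ are zero. For a bit of the description of $F$, let $\tilde v=0$, and let the $\mu_{v,j}$ be uniformly random constants with the required sum.

Consider a gate $v=1+uu'$. Put $u_j=\mu_{u,j}(a_j)+\one_{j=1}\tilde u$, and define $u'_j$ in the same way. For every pair $(j,j')$, choose fresh uniformly random Boolean functions $\phi_{jj'},\phi'_{jj'}$, and create the node
\[
z_{jj'}=u_ju'_{j'}+\phi_{jj'}(a_j)+\phi'_{jj'}(a_{j'}).
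\]
Its parents are $\tilde u$, $\tilde u'$, and the bits of $a_j$ and $a_{j'}$. Compute $\tilde v=1+\sum_{j,j'}z_{jj'}$ by a chain of partial sums, and set $\mu_{v,j}=\sum_{j'}(\phi_{jj'}+\phi'_{j'j})$. This maintains~\eqref{eq:share}. For an output wire $v$, create nodes $o_j=\mu_{v,j}(a_j)$, and compute the output $\tilde v+\sum_jo_j$ by another chain. This proves (i).

For (ii), call an index $j$ \emph{fresh} if $a_j$ takes $t$ distinct values in the $t$ evaluations. The indices are fresh independently, each with probability at least $1/2$. So a fresh index exists except with probability $2^{-t}$. Condition on the coins, and let $j_0$ be the least fresh index.

Say that $\mu_{v,j}$, $\phi_{jj'}$, and $\phi'_{j'j}$ \emph{belong to} $j$. The joint law of the functions belonging to indices other than $j_0$ does not depend on $F$. Condition on these functions as well. Now reveal the evaluations one by one, gate by gate. Every $z_{jj'}$ with $j_0\in\{j,j'\}$ contains as a summand a value of $\phi_{j_0j'}$ or $\phi'_{jj_0}$ that has not been read before. So these nodes are independent fair bits, across all gates and evaluations.

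All remaining nodes are fixed functions of these bits, the conditioned data, the inputs, and the outputs. In particular, $o_{j_0}$ is determined by $\tilde v$, the other $o_j$, and the output.
\end{proof}

\subsection{The Hard Instances}

\begin{lemma}\label{lem:core}
There are DAGs $G_0,S_0$ on the same $t^{O(1)}$ nodes, of in-degree $O(\log t)$, and two priors $\mathcal D_0,\mathcal D_1$ on $\M(G_0)$, with the following properties.
\begin{enumerate}
\item[(i)] Every distribution in either support is $1/(2K)$-regular for both graphs.
\item[(ii)] Every distribution in the support of $\mathcal D_0$ lies in $\M(S_0)$. Every distribution in the support of $\mathcal D_1$ is at total variation distance at least $1/6$ from $\M(S_0)$.
\item[(iii)] The laws of $t$ samples under the two priors are at total variation distance $O(2^{-t})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The distributions.} To draw from $\mathcal D_b$, first draw $B\sim\mathcal B_b$. Let $\mathrm{rank}\colon B\to\{0,\dots,|B|-1\}$ be the lexicographic numbering. Put $\lambda=\lceil\log W\rceil+2t$. Draw a uniformly random polynomial $f$ of degree less than $t$ over $\mathbb F_{2^\lambda}$, and read its values as integers in $[0,2^\lambda)$. A sample begins with independent uniform variables $\omega\in\mathbb F_{2^\lambda}$, $V\in\mathbb Z_W$, and $X\in B$, together with
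\[
Y=\mathrm{rank}(X)+f(\omega)+V\pmod W .
\]
We write $V$ and $Y$ in mixed radix, using the factorization of $W$ from Lemma~\ref{lem:box}. Each of their digits, and each coordinate of $X$, occupies a \emph{block} of $O(\log t)$ nodes.

The maps $(\omega,V,X)\mapsto Y$ and $(\omega,V,Y)\mapsto X$ are computed by circuits of size $t^{O(1)}$; their values on inputs that never occur do not matter. Apply Lemma~\ref{lem:hide} independently to the two circuits, and call the results the \emph{encoder} and the \emph{decoder}. The random assignments are part of the draw from $\mathcal D_b$. The sample also includes the coins and internal nodes of both networks.

\emph{The graphs.} In both graphs, the coins and the bits of $\omega$ are roots, each block of $V$ is a complete DAG with no outside parents, and the internal nodes have the parents given by Lemma~\ref{lem:hide}. The graphs differ only at $X$ and $Y$.
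\begin{itemize}
\item In $G_0$, each block of $X$ is a complete DAG with no outside parents, and the nodes of $Y$ are the outputs of the encoder. The order is $X$, encoder, $Y$, decoder.
\item In $S_0$, each block of $Y$ is a complete DAG with no outside parents, and the nodes of $X$ are the outputs of the decoder. The order is $Y$, decoder, $X$, encoder.
\end{itemize}
The coordinates of $X$ are independent, and so are the digits of $V$. Hence the distribution lies in $\M(G_0)$.

\emph{Property (i).} Because of $V$, the variable $Y$ is uniform for both values of $b$. Thus every block is uniform on at most $2K$ values. In either graph, every node other than the fair coins and the nodes of the complete blocks is almost surely determined by its parents. So the probabilities in Definition~\ref{def:reg} are at least $1/(2K)$.

\emph{Property (ii).} If $b=0$, then $\mathrm{rank}(X)$ is uniform on $\mathbb Z_W$. So $\omega$, $V$, $Y$, and the coins are independent and uniform, and the distribution lies in $\M(S_0)$.

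If $b=1$, the pair $((\omega,V),Y)$ has uniform marginals but is uniform on half of its range. Its law is therefore at distance $1/2$ from the product of its marginals. A law within $\delta$ of some product is within $3\delta$ of the product of its marginals, so this law is at distance at least $1/6$ from every product. Every member of $\M(S_0)$ makes $(\omega,V)$ and $Y$ independent, and the claim follows.

\emph{Property (iii).} The $t$ values of $\omega$ are distinct except with probability $t^22^{-\lambda}$. When they are, the values $f(\omega)\bmod W$ are independent, and each is within $W2^{-\lambda}$ of uniform. So at a cost of $O(2^{-t})$ we may replace the $t$ values of $Y$ by uniform variables independent of all the values of $\omega,V,X$. By Lemma~\ref{lem:box}, the laws of the $t$ tuples $(\omega,V,X,Y)$ for $b=0$ and $b=1$ are then within $O(2^{-t})$. By Lemma~\ref{lem:hide}, the other nodes can be simulated from these tuples with error $2\cdot2^{-t}$.
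\end{proof}

The last ingredient trades in-degree for nodes. It is proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:deg}
Let $G,S$ be DAGs on $n_0$ nodes of in-degree at most $D$, and let $d\ge2$. One can add $O(n_0(1+2^{D-d}))$ new variables, each a fixed function of the old ones, and define DAGs $G',S'$ of in-degree at most $d$, so that the following holds for every $P$ and its extension $P'$ to the new variables.
\begin{enumerate}
\item[(i)] If $P\in\M(G)$, then $P'\in\M(G')$.
\item[(ii)] If $P$ is $\beta$-regular for $G$, then $P'$ is $\beta$-regular for $G'$.
\item[(iii)] The marginal on the old variables of any member of $\M(G')$ lies in $\M(G)$.
\end{enumerate}
The same three statements hold for $S$ and $S'$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
In view of Proposition~\ref{prop:easy}, only the second term remains. Let $t=\lceil\log(2^dn)\rceil+t_0$ for a large constant $t_0$, and let $\eta=24\eps\le1/2$. Let $M=2^\ell\le2^dn$ be a power of two, to be chosen below.

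\emph{The construction.} Draw $P_1,\dots,P_M$ independently from $\mathcal D_b$. A sample of $P$ consists of a bit $Z_0$ of mean $\eta$, an independent uniform pointer $Z\in[M]$ written in $\ell$ bits, and the nodes of Lemma~\ref{lem:core}. These nodes are drawn from $P_Z$ if $Z_0=1$, and are all zero otherwise. Form $G$ and $S$ from $G_0$ and $S_0$ by making the $\ell+1$ new bits parents of all the other nodes. Then $P\in\M(G)$, and $P$ is $\eta/(2KM)$-regular for both graphs. If $b=0$, then $P\in\M(S)$.

\emph{Distance.} Let $b=1$ and $Q\in\M(S)$. For a value $z$ of $(Z_0,Z)$, let $P^z$ and $Q^z$ be the conditional laws of the other nodes, as given by the tables. Then $Q^z\in\M(S_0)$. By the triangle inequality and Lemma~\ref{lem:core}(ii),
\[
2\dtv(P,Q)\ge\sum_zP(z)\,\dtv(P^z,Q^z)\ge\eta/6 .
\]
So $\dtv(P,\M(S))\ge2\eps$.

\emph{Indistinguishability.} Take $m\le M/\eta$ samples. The values of $(Z_0,Z)$ have the same law for both $b$. The probability that some $P_j$ is sampled more than $t$ times is at most $M\binom m{t+1}(\eta/M)^{t+1}\le M/(t+1)!$. Otherwise we apply Lemma~\ref{lem:core}(iii) to each of the $M$ independent components. The laws of the whole sample for $b=0$ and $b=1$ are thus at distance $O(M2^{-t})=O(2^{-t_0})<1/3$. Hence every tester needs more than $M/\eta$ samples.

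\emph{Parameters.} The graphs have $t^{O(1)}$ nodes and in-degree $\ell+O(\log t)$. Lemma~\ref{lem:deg} turns them into graphs of in-degree $d$ on at most $t^{A_1}(1+M2^{-d})$ nodes, for an absolute constant $A_1$. It preserves membership and regularity, and by (iii) it does not decrease the distance. The new variables carry no additional information. If $a$ is small enough, then $2\le d\le n^a$ implies $n\ge2t^{A_1}$. Let $M$ be the largest power of two with
\[
1\le M\le\min\left\{\frac{\eta}{2K\beta},\ \frac{2^dn}{2t^{A_1}}\right\}.
\]
The instances are then $\beta$-regular and have at most $n$ nodes, and we pad them with constant nodes. The bound $M/\eta$ is the one claimed. If no such $M$ exists, then $1/\beta=O(t^8/\eps)$, and Proposition~\ref{prop:easy} already gives the claim for $A\ge8$.
\end{proof}

\begin{remark}\label{rem:hel}
In Hellinger distance the bounds match for all $\beta\le2^{-d-2}$. For $b=1$ and $Q\in\M(S)$, the Cauchy--Schwarz inequality gives
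\[
\big(1-\hel(P,Q)^2\big)^2\le\sum_zP(z)\big(1-\hel(P^z,Q^z)^2\big)^2\le\sum_zP(z)\big(1-\dtv(P^z,Q^z)^2\big)\le1-\eta/36 .
\]
So $\hel(P,Q)^2\ge\eta/72$, and we may take $\eta=100\eps^2$. This replaces $2^dn/\eps$ by $2^dn/\eps^2$ in Theorem~\ref{thm:lb}. A Bayes net on a known DAG can be learned to Hellinger distance $\eps/3$ from $\widetilde O(2^dn/\eps^2)$ samples~\cite{BGKV21}, after which the test needs no further samples. In the range of Theorem~\ref{thm:lb}, the sample complexity is therefore
\[
\widetilde\Theta\left(\frac{2^{d/2}\sqrt n}{\eps^2}+\min\left\{\frac1\beta,\ \frac{2^dn}{\eps^2}\right\}\right).
\]
\end{remark}

\begin{thebibliography}{BGMV20}\small

\bibitem[ABCY23]{ABCY23} V.~Arora, A.~Bhattacharyya, C.~L. Canonne, and J.~Q. Yang. Near-optimal degree testing for Bayes nets. arXiv:2304.06733, 2023.

\bibitem[BCY22]{BCY22} A.~Bhattacharyya, C.~L. Canonne, and J.~Q. Yang. Independence testing for bounded degree Bayesian network. arXiv:2204.08690, 2022.

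\bibitem[BGKV21]{BGKV21} A.~Bhattacharyya, S.~Gayen, S.~Kandasamy, and N.~V. Vinodchandran. Testing product distributions: a closer look. \emph{ALT}, 2021. arXiv:2012.14632.

\bibitem[BGMV20]{BGMV20} A.~Bhattacharyya, S.~Gayen, K.~S. Meel, and N.~V. Vinodchandran. Efficient distance approximation for structured high-dimensional distributions via learning. \emph{NeurIPS}, 2020. arXiv:2002.05378.

\bibitem[BT08]{BT08} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 2008.

\bibitem[CDKS17]{CDKS17} C.~L. Canonne, I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Testing Bayesian networks. \emph{COLT}, 2017. arXiv:1612.03156.

\bibitem[CDKS18]{CDKS18} C.~L. Canonne, I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Testing conditional independence of discrete distributions. \emph{STOC}, 2018. arXiv:1711.11560.

\bibitem[CPSY26]{CPSY26} C.~L. Canonne, Y.~Pote, J.~Scarlett, and J.~Q. Yang. Entropy equivalence testing. arXiv:2605.23225, 2026.

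\bibitem[CY24]{CY24} C.~L. Canonne and J.~Q. Yang. Entropy testing and its application to testing Bayesian networks. \emph{NeurIPS}, 2024.

\bibitem[dlPKL04]{dlPKL04} V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 2004.

\bibitem[DP17]{DP17} C.~Daskalakis and Q.~Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. \emph{COLT}, 2017.

\bibitem[ES81]{ES81} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 1981.

\bibitem[Eva18]{Eva18} R.~J. Evans. Model selection and local geometry. arXiv:1801.08364, 2018.

\bibitem[FY96]{FY96} N.~Friedman and Z.~Yakhini. On the sample complexity of learning Bayesian networks. \emph{UAI}, 1996.

\bibitem[GMW87]{GMW87} O.~Goldreich, S.~Micali, and A.~Wigderson. How to play any mental game. \emph{STOC}, 1987.

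\bibitem[Gra88]{Gra88} P.~Grassberger. Finite sample corrections to entropy and dimension estimates. \emph{Phys. Lett. A}, 1988.

\bibitem[GS93]{GS93} R.~M. Gray and T.~G. Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory}, 1993.

\bibitem[ISW03]{ISW03} Y.~Ishai, A.~Sahai, and D.~Wagner. Private circuits: securing hardware against probing attacks. \emph{CRYPTO}, 2003.

\bibitem[Li24]{Li24} C.~T. Li. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107, 2024.

\bibitem[RRSS09]{RRSS09} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 2009.

\bibitem[Vuo89]{Vuo89} Q.~H. Vuong. Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica}, 1989.

\bibitem[VV11]{VV11} G.~Valiant and P.~Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.

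\bibitem[Wil38]{Wil38} S.~S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Ann. Math. Statist.}, 1938.

\bibitem[WY16]{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 2016.

\bibitem[Zha12]{Zha12} Z.~Zhang. Entropy estimation in Turing's perspective. \emph{Neural Computation}, 2012.

\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:reg}}\label{app:cell}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Let $\Phi(N)=NH_N-N$, so that $g(N)=\Phi(N)+N-1+\one_{N=0}$. For all $N\ge0$,
\[
\Delta\Phi(N)=H_N,\qquad\Delta^r\Phi(N)=(-1)^r(r-2)!\,\frac{N!}{(N+r-1)!}\quad(r\ge2).
\]
Expand $\Phi(N)$ by Fact~\ref{fact:es}, with $\xi_l=\one_E(X^{(l)})-p$. Let $N'\sim\Bin(m-1,p)$. Since $\E N'\ge16L$, a Chernoff bound gives $\Pr[N'<2L]\le e^{-2L}$.

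\emph{Orders zero and one.} From $H_j=\int_0^1(1-(1-y)^j)\,dy/y$ we get
\[
c_1=\E H_{N'}=\sum_{j=1}^{m-1}\frac{1-(1-p)^j}j=H_{m-1}+\ln p+O(e^{-mp}).
\]
Also $\E[NH_N]=mp\,\E H_{N'+1}=mp\,c_1+1-(1-p)^m$, and $c_0=\E[NH_N]-mp$. Therefore
\[
g(N)=(c_1+1)N-mp+\big(\one_{N=0}-(1-p)^m\big)+\sum_{r\ge2}c_re_r(\xi).
\]
The term $\one_{N=0}-(1-p)^m$ has mean absolute value at most $2e^{-mp}$.

\emph{Orders $2$ to $L$.} Let $N_r\sim\Bin(m-r,p)$. Comparing binomial probabilities shows that, for every function $F$,
\begin{equation}\label{eq:shift}
\E\Big[\frac{N_r!}{(N_r+r-1)!}\,F(N_r+r-1)\Big]=\frac{(m-r)!}{(m-1)!\,p^{r-1}}\;\E\big[F(N')\one_{N'\ge r-1}\big].
\end{equation}
Note that $U(p\,u^{\otimes r})=p^{1-r}\binom mr^{-1}e_r(\xi)$. Taking $F=1$ in~\eqref{eq:shift}, we obtain
\[
\frac{c_re_r(\xi)}m=\Pr[N'\ge r-1]\cdot\frac{(-1)^r}{r(r-1)}\,U(p\,u^{\otimes r}).
\]
For $r\le L$, inequality~\eqref{eq:ustat} gives $\E|U(p\,u^{\otimes r})|\le(r/(mp))^{r/2}\le2^{-r}$. Replacing the probabilities by $1$ therefore costs $O(e^{-2L})$ in total.

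\emph{Orders above $L$.} We have
\[
\big(\Delta^{L+1}\Phi(N)\big)^2=\frac{((L-1)!)^2}{L!}\cdot\frac{N!}{(N+L)!}\cdot\binom{N+L}L^{-1}.
\]
Use Fact~\ref{fact:es} with $R=L+1$, and then~\eqref{eq:shift} with $r=L+1$ and $F(j)=\binom jL^{-1}$. This gives
\[
\E\Big(\frac1m\sum_{r>L}c_re_r(\xi)\Big)^2\le\frac pm\cdot\frac{((L-1)!)^2}{(L+1)!\,L!}\;\E\Big[\tbinom{N'}L^{-1}\one_{N'\ge L}\Big]\le2^{-L}+\Pr[N'<2L].
\]
Adding the errors proves the lemma.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Fact~\ref{fact:dither}]
Let $\varphi$ be the density of a sum of $t+1$ independent uniform variables on $[0,1]$. Then $\Pr[\lfloor y+T\rfloor=j]=\varphi(j+1-y)$, and so
\[
\E\big(\lfloor y+T\rfloor-y+1\big)^l=\sum_{j\in\mathbb Z}(j-y)^l\varphi(j-y).
\]
The right-hand side is a continuous function of $y$ with period $1$. Its Fourier coefficients are constant multiples of the $l$-th derivative of $\widehat\varphi$ at multiples of $2\pi$. At the nonzero multiples, $\widehat\varphi$ has a zero of order $t+1$. Hence the function is constant for $l\le t$.
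\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deg}]
Let $v$ be a node with more than $d$ parents in $G$. Split them into an ordered set $I$ and a set $I'$ of size $d-1$. Add the following variables, which we call the \emph{$G$-helpers} of $v$:
\begin{itemize}
\item for each nonempty string $y$ of length at most $|I|$, the indicator $\chi_y$ that $x_I$ begins with $y$;
\item for each $y\in\{0,1\}^I$, the product $v_y=\chi_y\,x_v$;
\item the partial ORs of the $v_y$ in a fixed order, the last of which equals $x_v$.
\end{itemize}
There are $O(2^{D-d})$ of them. Define the $S$-helpers in the same way.

In both new graphs, the parents of $\chi_y$ are the indicator of the preceding prefix (if any) and one node of $I$. The parents of a partial OR are the previous one (if any) and one $v_y$. In $G'$, a $G$-helper $v_y$ has parents $\chi_y$ and $I'$, and $v$ has its last partial OR as its only parent. An $S$-helper $v_y$ has parents $\chi_y$ and $v$. Old nodes without $G$-helpers keep their parents from $G$. The graph $S'$ is defined symmetrically. All in-degrees are at most $d$. To order $G'$ topologically, list the old nodes in an order for $G$, each preceded by its $G$-helpers, and put the $S$-helpers last.

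In $G'$, every helper other than the $G$-helpers $v_y$ is determined by its parents, and so is every old node that has $G$-helpers. A $G$-helper $v_y$ is zero when $\chi_y=0$. When $\chi_y=1$, it equals $x_v$, and the other products for $v$ are zero. The configuration $(\chi_y=1,\,x_{I'}=y')$ of $v_y$ is the same event as the configuration $(x_I=y,\,x_{I'}=y')$ of $v$ in $G$. This gives (ii). Assigning to it the corresponding table entry of $v$ gives (i).

For (iii), the $S$-helpers have no descendants in $G'$ other than $S$-helpers, so they can be summed out. The $G$-helpers of $v$ depend only on one another and on the $G$-parents of $v$, and their only other child is $v$. Summing them out leaves a conditional distribution of $x_v$ given its $G$-parents.
\end{proof}

\end{document}
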